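\documentclass{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,upgreek,bm,booktabs}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}
\newtcolorbox{mybox}{arc=2mm,boxrule=0.6pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bb}{\mathbf b}
\newcommand{\bg}{\mathbf g}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bmu}{\bm\mu}
\newcommand{\beps}{\bm\epsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Drifting Models Need Exponentially Large Batches:\\ A Separation from Score-Based Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
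Drifting models train one-step generators with a kernel mean-shift field computed from batches of data and model samples. For infinite batches this field is a difference of smoothed scores, exactly for Gaussian kernels and approximately for Laplace kernels. This suggests that, with suitable temperatures, drifting can learn whatever a diffusion model learns. We show that doing so can require batches of size exponential in the dimension $D$. Our target is an explicit product of identical $24$-dimensional blocks, and generator outputs are normalized to a product of circles that contains the data. If all batch sizes lie between $3$ and $e^{cD}$, then training from the uniform initialization stays at Wasserstein distance at least $c\sqrt D$ from the data, a constant fraction of the diameter, at every iteration. This holds for both kernels and for every adaptive schedule and nonnegative mixture of temperatures, with unlimited fresh data and exact regression. The bound is sharp up to the constant in the exponent: a batch of size $e^{CD}$ learns the target in one step. In contrast, score matching with the same blockwise architecture learns it from a single sample, and drifting on per-block features needs a batch size independent of $D$. The cause is a noise floor. On these distributions, a batch of $N$ samples sees the score at noise variance no smaller than $\sqrt{D/(8\log N)}$, however low the temperature is.
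\end{abstract}

\section{Introduction}

A diffusion model~\cite{song} learns the scores of noisy versions of the data at all noise levels. Large noise reveals coarse statistics, and small noise reveals the constraints that a valid sample must satisfy. Drifting models~\cite{deng} dispense with the score network. They move each generated sample toward a kernel-weighted average of real samples and away from a kernel-weighted average of generated samples, and then regress a one-step generator onto the moved points.

The two approaches are closely related. Lai et al.~\cite{lai} show that the population drifting field is a difference of smoothed scores for Gaussian kernels, as in the score-difference flow of Weber~\cite{weber}, and is close to one for Laplace kernels in high dimension. The kernel temperature plays the role of the noise level. A single temperature resolves fine structure slowly, and the proposed remedies are those of diffusion models: anneal the temperature~\cite{turan}, or combine many temperatures~\cite{sa}.

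Practice suggests that something is missing from this picture. Diffusion models train directly on images, whereas drifting relies heavily on the representation in which its kernel is evaluated~\cite{deng,zhang}. This raises a basic question: \emph{with enough data, enough training and the right temperatures, does drifting with a feasible batch size learn what score matching learns?}

In this article, we prove that it does not. We exhibit a distribution that is easy for score matching and for which the batch size required by drifting is $e^{\Theta(D)}$. The obstruction is a bias of the mini-batch field, so averaging over more batches does not remove it.

The reason is that even the nearest of $N$ samples carries only about $\log N$ nats of information about the query, spread over $D$ coordinates. Lowering the temperature therefore stops lowering the effective noise level. When $\log N\ll D$, the field on our example is dominated by third moments at every temperature. Training then performs approximate gradient ascent on one fixed cubic function, and a constant fraction of the blocks of almost every sample is caught at a spurious local maximum.

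The main results are as follows.
\begin{mybox}
\begin{itemize}
\item \textbf{Noise floor (Theorem~\ref{thm:field}).} A batch of size $N$ limits the effective noise variance to at least $\sqrt{D/(8\log N)}$.
\item \textbf{Lower bound (Theorem~\ref{thm:lower}).} If $3\le N\le e^{cD}$, then $\inf_t W_2(q_t,p)\ge c\sqrt D$ for all temperature schedules and mixtures.
\item \textbf{Matching upper bound (Theorem~\ref{thm:upper}).} If $N\ge e^{C_\varepsilon D}$, one step reaches $W_2\le\varepsilon\sqrt D$.
\item \textbf{Separation (Corollary~\ref{cor:sep}).} Blockwise score matching needs one sample. Drifting on per-block features needs a batch size independent of $D$.
\end{itemize}
\end{mybox}
Section~\ref{sec:related} compares these results with earlier work and describes their scope. Proofs are in the appendices.

\section{Preliminaries}

\subsection{A Product Target}

\paragraph{One Block.}
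Consider the octahedron graph. It has $6$ vertices, $12$ edges and $8$ triangles, and each edge lies in two triangles. Fix an orientation of each edge and let
\[
\X_1:=\{x\in\mathbb C^{12}:\ |x_e|=1\text{ for every edge }e\}\subset\mathbb R^{24},
\]
with the convention $x_{vu}=\overline{x_{uv}}$. Draw independent uniform points $\xi_v$ of the unit circle, one for each vertex, and record the relative phases $y_{uv}=\xi_u\overline{\xi_v}$. Let $p_1$ be the law of $y$. It is the Haar measure of a subtorus $\M_1\subset\X_1$. The function
\begin{equation}\label{eq:f}
f(x):=\frac18\sum_{\text{triangles }\{u,v,w\}}\re\,(x_{uv}x_{vw}x_{wu})\in[-1,1]
\end{equation}
measures the consistency of a block, and equals $1$ on $\M_1$. We write $\partial_ef$ and $\nabla f\in\mathbb R^{12}$ for its derivatives in the angles $\arg x_e$.

\paragraph{The Data Distribution.}
With $n$ blocks, the dimension is $D=24n$, and
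\[
p:=p_1^{\otimes n},\qquad \M:=\M_1^n,\qquad \X:=\X_1^n\subset\mathbb R^D,\qquad \bar f(\bx):=\frac1n\sum_{i=1}^nf(x_i).
\]
All distances, including the Wasserstein distance $W_2$, are Euclidean. The diameter of $\X$ is $\sqrt{2D}$.

\paragraph{Symmetry.}
Let $\Gamma$ be the compact group acting on a block by automorphisms of the octahedron and by coordinatewise multiplication with elements of $\M_1$. It acts by real-linear isometries and preserves $f$. A law on $\X$ is \emph{symmetric} if it is invariant under $\Gamma^n$ and under permutations of the blocks. Both $p$ and the uniform law are symmetric.

\subsection{Mini-Batch Drifting}

\paragraph{The Field.}
A \emph{head} $h$ consists of a temperature $\tau>0$, a batch size $N\in\{3,4,\dots\}\cup\{\infty\}$, and one of the kernels
\[
k(\bx,\by)=e^{-\|\bx-\by\|/\tau}\quad\text{(Laplace)},\qquad k(\bx,\by)=e^{-\|\bx-\by\|^2/(2\tau^2)}\quad\text{(Gaussian)}.
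\]
For independent samples $\by^1,\dots,\by^N$ from a law $\uppi$, the expected barycenter is
\[
\bmu_{\uppi,h}(\bx):=\E\sum_{j=1}^N\omega_j\by^j,\qquad \omega_j:=\frac{k(\bx,\by^j)}{\sum_lk(\bx,\by^l)}.
\]
For $N=\infty$ it is the population barycenter $\E[k(\bx,\by)\by]/\E[k(\bx,\by)]$. At iteration $t$, with model law $q_t$, the algorithm chooses finitely many heads and weights $\eta_{t,h}\ge0$, and forms
\[
\Delta_t(\bx):=\sum_h\eta_{t,h}\big(\bmu_{p,h}(\bx)-\bmu_{q_t,h}(\bx)\big).
\]
These choices may depend in any way on $p$ and $q_0,\dots,q_t$. Each head uses equally many real and generated samples, so $q_t=p$ is a fixed point.

\paragraph{The Training Iteration.}
We use the transport-then-projection form of drifting from~\cite{lai}. With a standard Gaussian latent $\beps\in\mathbb R^D$ and a generator family $\mathcal G$,
\begin{equation}\label{eq:iter}
\bg_{t+1}\in\arg\min_{\bg\in\mathcal G}\ \E\big\|\bg(\beps)-\bg_t(\beps)-\Delta_t(\bg_t(\beps))\big\|^2,
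\end{equation}
and $q_t$ is the law of $\bg_t(\beps)$. Replacing $\Delta_t$ by its random mini-batch version only adds a constant to this loss. Thus \eqref{eq:iter} is exact least-squares regression on mini-batch targets, with unlimited fresh data.

We treat two families. The \emph{full} family consists of all measurable maps into $\X$. The \emph{blockwise} family consists of the maps $\beps\mapsto(g(\epsilon_1),\dots,g(\epsilon_n))$ with a shared measurable $g:\mathbb R^{24}\to\X_1$. Both can represent $p$ exactly. The initial generator $\bg_0$ normalizes each complex coordinate of $\beps$, so $q_0$ is uniform on $\X$.

\section{Separating Drifting Models from Score-Based Models}

We first compute the mini-batch field. We then use it to follow the whole training trajectory, and finally show that the resulting lower bound is sharp.

\subsection{Finite Batches: The Batch Size Sets a Noise Floor}

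Define the \emph{effective noise variance} of a head by
\begin{equation}\label{eq:nu}
\nu(h):=\max\bigg\{\nu_\tau,\ \sqrt{\frac{D}{8\log N}}\bigg\},\qquad
\nu_\tau:=\begin{cases}\tau^2&\text{(Gaussian)},\\ \tau\sqrt D&\text{(Laplace)}.\end{cases}
\end{equation}
The next theorem says that all heads with large $\nu(h)$ move a sample along $\X$ in essentially the same direction. Note that $\im(\overline{x_e}\,v)$ is the component of $v\in\mathbb C$ tangent to the circle at $x_e$.

\begin{theorem}[Mini-Batch Field above the Noise Floor]\label{thm:field}
For all $\varepsilon,\kappa>0$ there is $\nu_0$ with the following property. For every $n\ge\nu_0$ and every head with $\nu(h)\ge\nu_0$, there is a number $A=A(n,h)>0$ as follows. Let $\uppi$ be symmetric, let $I\subset[-1,1]$ be a closed interval with $\uppi(\bar f\notin I)\le e^{-\kappa n}$, and let $\bx\in\X$. Then there is $a\in I$ such that, for every block $i$ and edge $e$,
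\begin{mybox}
\[
\big|\bmu_{\uppi,h}(\bx)_{i,e}\big|\le\varepsilon,\qquad
\Big|\im\big(\overline{x_{i,e}}\;\bmu_{\uppi,h}(\bx)_{i,e}\big)-A\,a\,\partial_ef(x_i)\Big|\le\varepsilon A .
\]
\end{mybox}
\end{theorem}

Three features matter for the dynamics. The coefficient $A$ is positive, and it is the same for the data and the model. The error is small \emph{relative} to $A$, however weak the signal is. The estimate is also uniform in the query and in $\uppi$, which need not be a product or have a density.

The proof in Appendix~\ref{app:field} also identifies $A$. As $n,\nu(h),N\to\infty$, with $\tau=o(\sqrt D)$ in the Laplace case, one may take $A=(2+o(1))\,\nu(h)^{-2}$. The population Gaussian head with $\tau^2=\nu(h)$ has the same coefficient, and its drift is $\nu(h)$ times the score difference at noise variance $\nu(h)$~\cite[Theorem~1]{lai}. This explains the name of \eqref{eq:nu}. For a polynomial batch size, the effective noise variance is at least of order $\sqrt{D/\log D}$, while the data coordinates have size one.

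\subsection{Sub-Exponential Batches: Drifting Never Reaches the Data}

\begin{theorem}[Exponential Lower Bound on the Batch Size]\label{thm:lower}
There are absolute constants $c>0$ and $\nu_0$ such that the following holds for all $n\ge\nu_0$ and both generator families. Suppose that at each iteration
\begin{enumerate}
\item[(i)] every head has $N\le e^{cD}$ or, more generally, $\nu(h)\ge\nu_0$;
\item[(ii)] either $\sum_h\eta_{t,h}\le1$, or every complex coordinate of $\Delta_t$ has modulus at most $c$ on $\X$.
\end{enumerate}
Then, whatever the temperatures and weights,
\begin{mybox}
\[
\PP\Big(\inf_{t\ge0}\dist(\bg_t(\beps),\M)\ge c\sqrt D\Big)\ge1-e^{-cD},
\qquad \inf_{t\ge0}W_2(q_t,p)\ge c\sqrt D .
\]
\end{mybox}
The Wasserstein bound also holds if $p_1$ is replaced by any $\Gamma$-invariant law on $\X_1$ with $\E_{p_1}f\ge1-c$. These include laws with smooth positive densities.
\end{theorem}

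So all but an exponentially small fraction of generated samples remain far from \emph{every} data point throughout training. The second alternative in (ii) allows the field to be rescaled by an arbitrarily large factor, as happens when it is normalized by its root mean square, provided the resulting step is small.

The proof is in Appendix~\ref{app:lower}. The function $f$ has a non-global local maximum at which each of the eight triangles has phase $\pi/4$. A constant fraction of the blocks starts near it. While those blocks stay there, $\bar f$ is smaller under the model than under the data. By Theorem~\ref{thm:field}, every head then pushes in the direction of $+\nabla f$, which keeps those blocks where they are. The defective blocks thus sustain the force that confines them.

\paragraph{Consequence for Population Drifting.}
After rescaling to unit norm, symmetric laws satisfy the shell, inner-product and boundedness assumptions of~\cite[Assumptions~1--4]{lai}; see \eqref{eq:hoeffding}. The Laplace temperatures $\bar\tau D^a$, $a\ge0$, considered there correspond to $\nu_\tau\ge\bar\tau D/\sqrt2$. For fixed $\bar\tau$ and large $D$, Theorem~\ref{thm:lower} therefore applies even with $N=\infty$. The alignment estimate of~\cite{lai} holds along the entire trajectory, and the trajectory never approaches the data.

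\subsection{Exponential Batches, Local Features and Score Matching: The Target is Learnable}

The same iteration, with the same generator families, succeeds once the batch is large enough.

\begin{theorem}[Matching Upper Bound]\label{thm:upper}
For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds for all $n\ge1$, both kernels and both generator families. If $e^{C_\varepsilon D}\le N<\infty$ and $\tau$ is sufficiently small, then one step with a single head of weight $1$ gives
\begin{mybox}
\[
W_2(q_1,p)\le\varepsilon\sqrt D .
\]
\end{mybox}
\end{theorem}

Hence, for each sufficiently small fixed $\varepsilon$, the batch size needed to reach accuracy $\varepsilon\sqrt D$ is $e^{\Theta(D)}$. Two other procedures avoid this cost.

\begin{corollary}[Separation]\label{cor:sep}\leavevmode
\begin{enumerate}
\item[(a)] If drifting computes its kernel separately on each block, then one step reaches $W_2\le\varepsilon\sqrt D$ with a batch size that depends only on $\varepsilon$.
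\item[(b)] Minimize the denoising score-matching loss of a \emph{single} sample from $p$ over blockwise denoisers, and let $\hat q$ be the output law of the exact reverse diffusion. Then $\E\,W_2^2(\hat q,p)=o(D)$.
\end{enumerate}
\end{corollary}

Both statements are proved in Appendix~\ref{app:upper}. Part (b) is elementary, and uses the patchwise empirical score studied by Kamb and Ganguli~\cite{kamb}. Its role is to compare the two methods with the same architecture and with exact regression for both. Score matching benefits from a network that knows the block structure. Drifting does not, since Theorem~\ref{thm:lower} covers blockwise generators. By part (a), the structure has to be placed in the kernel. This gives a setting in which local feature heads provably reduce the batch size from exponential to constant.

\section{Relationship to Existing Results}\label{sec:related}

\subsection{Relationship to Identifiability and Convergence Theory}

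Lee and Chun~\cite{lee} prove that a population field vanishing everywhere identifies the distribution, for a class of kernels containing the Laplace kernel. He et al.~\cite{he} give distinct two-point laws whose drift vanishes on the support of one of them. These results concern equilibria. Theorem~\ref{thm:lower} concerns the trajectory from the uniform initialization.

Turan and Ovsjanikov~\cite{turan} identify the slow decay of high frequencies in the linearized dynamics and propose annealing. St\'ephanovitch and Aamari~\cite{sa} prove lower bounds for the nonlinear population flow at a fixed temperature, logarithmic in time for Gaussian kernels and polynomial for Laplace kernels. They also show that averaging over temperatures restores exponential convergence near a reference law. Their lower bounds tend to zero with time. Ours does not, and it covers both annealing and temperature averaging. There is no conflict with their positive result, which is local and assumes infinite batches. Balasubramanian~\cite{bala} proves time-averaged bounds for finite-particle drifting, which do not give a rate of approach to the target.

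\subsection{Relationship to High-Dimensional Kernel Methods}

The closest result we know is in~\cite[Section~6.4]{sbt}. If the first mismatched moment has order $k^*$, then a batch of size at least of order $D^{\lfloor k^*/2\rfloor}$ is needed there for the field at one query to have a constant signal-to-noise ratio. That is a polynomial cost due to variance. We work with the expected field and obtain an exponential bound for the nonlinear dynamics. The tendency of kernel discrepancies to see only low moments in high dimension is also known from two-sample testing~\cite{yan}.

Two ideas in the proof come from physics. The saturation behind \eqref{eq:nu} is the freezing transition of the random energy model~\cite{derrida}. It has been applied to kernel density estimation~\cite{biroli}, and a similar transition appears for closed-form generative flows~\cite{hoppe}. The local maximum of $f$ is a lattice monopole~\cite{degrand}, analogous to a twisted state of a ring of oscillators~\cite{wiley}. What we add is the uniform relative estimate of Theorem~\ref{thm:field}, its sign, and the feedback argument that makes it effective for all time.

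\subsection{Summary and Scope}

\begin{table}[h]
\centering\small
\caption{Learning $p$ to a small fixed relative accuracy with a blockwise architecture.}
\begin{tabular}{lll}
\toprule
\textbf{Method}&\textbf{Resources}&\textbf{Outcome}\\
\midrule
Drifting, any temperatures&$3\le N\le e^{cD}$, unlimited iterations&Fails\\
Drifting, low temperature&$N=e^{CD}$, one iteration&Succeeds\\
Drifting, per-block kernels&$N=O(1)$, one iteration&Succeeds\\
Score matching&One training sample&Succeeds\\
\bottomrule
\end{tabular}
\end{table}

The lower bound is a worst-case statement, and we have not computed its constants. It uses the normalization of generator outputs to $\X$, and we do not prove it for unconstrained outputs. It assumes exact regression. Optimization noise could carry blocks out of the trap, and we do not analyze that effect. Finally, it concerns the mean-shift normalization, and does not cover the additional joint and query-axis normalizations implemented in~\cite{deng} or the Sinkhorn weights of~\cite{he,han}.

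\section{Conclusion}

Drifting follows a score difference, but the batch size limits the noise level at which it does so. On a simple product distribution, this limit prevents learning for every temperature schedule and every training time unless the batch is exponentially large. Score matching and drifting on local features both learn the same distribution cheaply. In high dimension, the choice between learning a score and estimating it from kernel neighborhoods can therefore decide whether a distribution is learned at all.

\appendix

\section{Proof of the Mini-Batch Field Estimate}\label{app:field}

\subsection{Proof Roadmap and Notation}

The kernel weights depend on a sample only through its inner product with the query. We compute the low moments of one block (Step~1) and deduce its conditional mean given that inner product (Step~2). We then bound how far the weights can distort the law of a sample (Step~3). The main proof uses a Taylor expansion at high temperature and the conditional mean at low temperature.

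Fix $\bx\in\X$, a symmetric law $\uppi$ and an edge $e$. We treat block $1$, the others being identical. By symmetry, a sample $\by\sim\uppi$ can be written as
\[
y_i=\gamma_i\,b_{\varpi(i)},
\]
where $\bb\sim\uppi$, the permutation $\varpi$ is uniform, the $\gamma_i$ are Haar distributed in $\Gamma$, and all are independent. Then $\bar f(\by)=\bar f(\bb)$. Put
\[
\zeta:=\overline{x_{1,e}}\,y_{1,e},\qquad U_i:=\langle x_i,y_i\rangle,\qquad \sigma:=\sqrt{6n}=\tfrac12\sqrt D,\qquad Z:=\frac1\sigma\sum_{i=1}^nU_i\in[-2\sigma,2\sigma],
\]
with the real inner product. Since $\|\bx-\by\|^2=4\sigma^2-2\sigma Z$, the kernel is a constant multiple of $e^{\psi(Z)}$, where
\[
\psi(z)=\beta z,\ \ \beta=\frac{\sigma}{\tau^2}\ \ \text{(Gaussian)},\qquad
\psi(z)=4\sigma\beta\Big(1-\sqrt{1-\tfrac{z}{2\sigma}}\Big),\ \ \beta=\frac1{2\tau}\ \ \text{(Laplace)}.
\]
In both cases $\psi$ is increasing, $|\psi(z)|\le2\beta|z|$, and $\psi'(z)=(1+o(1))\beta$ for $z=o(\sigma)$. Also $\psi''(0)$ equals $0$ in the first case and $\beta/(4\sigma)$ in the second. Definition \eqref{eq:nu} says that
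\[
z_*:=\min\big\{\beta,\sqrt{2\log N}\big\}=\sigma/\nu(h).
\]
We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

\subsection{Auxiliary Tools and the Main Proof}

\paragraph{Step 1: Moments of One Block.}

\begin{lemma}\label{lem:moments}
Let $x,b\in\X_1$ and $y=\gamma b$, with $\gamma$ Haar distributed in $\Gamma$. Then $U=\langle x,y\rangle$ and $\zeta_e=\overline{x_e}y_e$ satisfy
\[
|U|\le12,\quad \E U=0,\quad \E U^2=6,\quad \E\zeta_e=0,\quad \E[\zeta_eU]=\tfrac12,\quad \im\E[\zeta_eU^2]=4f(b)\,\partial_ef(x).
\]
\end{lemma}

\begin{proof}
We have $y_{uv}=\xi_u\overline{\xi_v}\,b'_{uv}$, where $b'$ is the image of $b$ under a uniform automorphism and the $\xi_v$ are independent uniform phases. Also $U=\frac12\sum\zeta_{uv}$, the sum running over the $24$ directed edges. A product of $\zeta$'s has mean zero unless each vertex has equal in-degree and out-degree. For one factor this is impossible. For two factors it requires an edge and its reverse, and then the product is $1$. This proves all claims but the last.

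Three factors must form a directed triangle. The automorphisms act transitively on ordered triangles, so $\E[b'_{uv}b'_{vw}b'_{wu}]=f(b)$. For $e=uv$, summing over the two common neighbors $w$ gives
\[
\E[\zeta_eU^2]=\tfrac12f(b)\sum_w\overline{x_{uv}x_{vw}x_{wu}}.
\]
On the other hand, $\partial_ef(x)=-\frac18\sum_w\im(x_{uv}x_{vw}x_{wu})$ by \eqref{eq:f}.
\end{proof}

Given $(\bb,\varpi)$, the $U_i$ are independent and of this form. Hoeffding's inequality gives, conditionally and hence unconditionally,
\begin{equation}\label{eq:hoeffding}
\E e^{tZ}\le e^{12t^2},\qquad \PP(|Z|\ge z)\le2e^{-z^2/48}.
\end{equation}
By the Berry--Esseen theorem, the conditional law of $Z$ tends to $\mathcal N(0,1)$ uniformly in $(\bx,\bb,\varpi)$. Both facts also hold for $R:=Z-U_1/\sigma$.

\paragraph{Step 2: Conditioning on the Distance.}
We need a local limit theorem with derivatives, uniform over the summands. Its proof is the classical tilting argument; see~\cite{petrov}.

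\begin{lemma}\label{lem:llt}
Let $U_1,\dots,U_m$ be independent variables as in Lemma~\ref{lem:moments}, each with its own $(x,b)$. Let $\sigma_m=\sqrt{6m}$ and $\delta_m\to0$. For large $m$ their sum has a $C^3$ density $\rho$. Uniformly in the summands and in $s=\sigma_mz$ with $|z|\le\delta_m\sigma_m$,
\[
\sigma_m\rho(s)=\varphi(z)e^{o(1+z^2)},\qquad
\frac{\rho''(s)}{\rho(s)}=\frac{z^2-1+o(1+z^2)}{\sigma_m^2},\qquad
\frac{|\rho^{(j)}(s)|}{\rho(s)}\le C\Big(\frac{1+|z|}{\sigma_m}\Big)^j\quad(j\le3).
\]
\end{lemma}

\begin{proof}
For one summand and $|t|\le1$, let $\chi_t(\lambda)=\E e^{(t+\mathrm i\lambda)U}/\E e^{tU}$. We first show that, for an absolute $c_1>0$,
\begin{equation}\label{eq:cf}
|\chi_t(\lambda)|\le(1+c_1\lambda^2)^{-1/4}.
\end{equation}
Fix a vertex $v$. Then $U$ equals $\re(\xi_vL)$ plus terms not involving $\xi_v$, where $L$ is a sum of four independent uniform phases. Integrating over $\xi_v$ and applying van der Corput's lemma gives $|\chi_t(\lambda)|\le C|\lambda|^{-1/2}\,\E|L|^{-1/2}$. The last mean is finite, because $\sup_{w\in\mathbb C}\E|w+\xi|^{-1/2}<\infty$ for a uniform phase $\xi$. This proves \eqref{eq:cf} for large $|\lambda|$.

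The decay also shows that the tilted law is not a lattice law, so $|\chi_t(\lambda)|<1$ for $\lambda\ne0$. By continuity in $(x,b,t,\lambda)$, this bound is uniform on compact sets of nonzero $\lambda$. For small $|\lambda|$, \eqref{eq:cf} follows from Taylor's formula, since $U$ is bounded and its tilted variance is bounded below.

Let $\Lambda$ be the cumulant generating function of the sum. Then $\Lambda'(0)=0$ and $\Lambda''(t)=\sigma_m^2(1+O(|t|))$. So $\Lambda'(t)=s$ has a solution $t=(1+o(1))z/\sigma_m=o(1)$, and $\Lambda(t)-ts=-(1+o(1))z^2/2$. The tilted density
\[
\rho_t(r):=e^{tr-\Lambda(t)}\rho(r)
\]
has mean $s$ and variance $(1+o(1))\sigma_m^2$. After centering and dividing by $\sigma_m$, its characteristic function tends to $e^{-\lambda^2/2}$, because the summands are bounded. By \eqref{eq:cf} and Bernoulli's inequality, for $m\ge20$ it is dominated by
\[
(1+c_1\lambda^2/(6m))^{-m/4}\le(1+c_1\lambda^2/120)^{-5}.
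\]
Fourier inversion now shows that the density exists and is $C^3$, and that $\sigma_m^{j+1}\rho_t^{(j)}(s)\to\varphi^{(j)}(0)$ for $j\le3$. The claims follow by differentiating $\rho(r)=e^{\Lambda(t)-tr}\rho_t(r)$ at $r=s$ with $t$ fixed. For example, $\rho''/\rho=t^2-2t\rho_t'/\rho_t+\rho_t''/\rho_t$.
\end{proof}

\begin{lemma}\label{lem:cond}
Let $\delta_n\to0$. Uniformly in $\bx$, $\bb$ and $|Z|\le\delta_n\sigma$,
\[
\E[\zeta\mid Z,\bb]=o(1),\qquad
\im\E[\zeta\mid Z,\bb]=\frac2{\sigma^2}\Big((Z^2-1)\,\bar f(\bb)\,\partial_ef(x_1)+o(1+Z^2)\Big).
\]
\end{lemma}

\begin{proof}
Let $s=\sigma Z$. The bound on $\rho'/\rho$ in Lemma~\ref{lem:llt} shows that the density of any sum of $n-1$ or $n-2$ summands satisfies
\begin{equation}\label{eq:harnack}
\rho(s+r)=(1+o(1))\rho(s)\qquad(|r|\le24).
\end{equation}
First condition also on $\varpi$, and let $\rho$ be the density of $U_2+\dots+U_n$. Then
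\[
\E[\zeta\mid Z,\bb,\varpi]=\frac{\E_{\gamma_1}[\zeta\,\rho(s-U_1)]}{\E_{\gamma_1}[\rho(s-U_1)]}.
\]
The denominator is $(1+o(1))\rho(s)$. The numerator is $o(\rho(s))$, by \eqref{eq:harnack} and $\E\zeta=0$. Expand the numerator to second order in $U_1$. By Lemma~\ref{lem:moments}, its imaginary part is
\[
2\rho''(s)f(b_{\varpi(1)})\,\partial_ef(x_1)+O\Big(\sup_{|r|\le12}|\rho'''(s+r)|\Big),
\]
and the remainder is $o(1+Z^2)\rho(s)/\sigma^2$. This gives the claimed formula with $f(b_{\varpi(1)})$ in place of $\bar f(\bb)$.

It remains to average over $\varpi$. Two permutations that differ by a transposition share $n-2$ summands. By \eqref{eq:harnack}, their conditional densities of $\sigma Z$ at $s$ agree up to a factor $1+o(1)$. Composition with the transposition $(j\,j')$ is a bijection from $\{\varpi(1)=j\}$ to $\{\varpi(1)=j'\}$. Hence $\PP(\varpi(1)=j\mid Z,\bb)=(1+o(1))/n$, and $\E[f(b_{\varpi(1)})\mid Z,\bb]=\bar f(\bb)+o(1)$.
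\end{proof}

\paragraph{Step 3: The Selected Neighbor.}
Let $N$ be finite, and let $\bY$ be the batch element $\by^j$ selected with probability $\omega_j$. Write $Z_j$ and $Z_\bY$ for the values of $Z$ at $\by^j$ and $\bY$. Put
\[
\Sigma:=\sum_{j=2}^Ne^{\psi(Z_j)},\qquad \omega(z):=\frac{e^{\psi(z)}}{e^{\psi(z)}+\Sigma},\qquad \ell(z):=N\,\E\,\omega(z).
\]
By exchangeability, $\bY$ has density $\ell(Z)$ with respect to $\uppi$. The quantity to be estimated is therefore
\[
Q:=\overline{x_{1,e}}\;\bmu_{\uppi,h}(\bx)_{1,e}=\E[\zeta\,\ell(Z)].
\]

\begin{lemma}\label{lem:ell}
The function $\ell$ is nondecreasing, $e^{-\psi}\ell$ is nonincreasing, and $\ell(z)\le1/\PP(Z\ge z)$. For large $n$ we have $\ell(z)\le\min\{N,3e^{2\beta|z|}\}$, and for every measurable set $E$,
\begin{equation}\label{eq:change}
\PP(\bY\in E)\le Ce^{Cz_*^2}\,\uppi(E)^{1/2}.\qquad\text{In particular,}\quad \PP(|Z_\bY|\ge z)\le Ce^{Cz_*^2-z^2/96}.
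\end{equation}
\end{lemma}

\begin{proof}
The monotonicity statements and $\ell\le N$ follow from the definition. Next, $1=\E\ell(Z)\ge\ell(z)\PP(Z\ge z)$. In particular $\ell(0)\le3$ for large $n$, and monotonicity gives $\ell(z)\le3e^{2\beta|z|}$. With \eqref{eq:hoeffding}, the two upper bounds give $\E\ell(Z)^2\le Ce^{Cz_*^2}$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[Freezing]\label{lem:rem}
If $z_*\to\infty$ and $z_*=o(\sigma)$, then $Z_\bY/z_*\to1$ in $L^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:change}, there is a constant $K\ge2$ such that the event $|Z_\bY|>Kz_*$ contributes $o(1)$ to $\E[1+Z_\bY^2/z_*^2]$. So we restrict to $|z|\le Kz_*$ and prove convergence in probability. On this range, Lemma~\ref{lem:llt} shows that $Z$ has density $\exp(-z^2/2+o(z_*^2))$. Fix $\delta\in(0,1)$.

\emph{Upper tail.} For $z_*\le z\le Kz_*$ we have
\[
\ell(z)\le\exp\big(z_*^2/2+z_*(z-z_*)+o(z_*^2)\big).
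\]
If $z_*=\sqrt{2\log N}$, this follows from $\ell\le N$. If $z_*=\beta$, it follows from $\ell(z)\le e^{\psi(z)-\psi(z_*)}/\PP(Z\ge z_*)$. Thus $Z_\bY$ has density at most $\exp(-(z-z_*)^2/2+o(z_*^2))$ there, and $\PP(Z_\bY>(1+\delta)z_*)\to0$.

\emph{Lower tail.} Let $z_1=(1-\delta/2)z_*$. Since $N\ge e^{z_*^2/2}$, the number of indices with $Z_j\ge z_1$ is binomial with mean $N\PP(Z\ge z_1)\to\infty$. With probability $1-o(1)$ it is at least half its mean, and then $\sum_je^{\psi(Z_j)}\ge\frac N2\PP(Z\ge z_1)e^{\psi(z_1)}$. For $J=[-Kz_*,(1-\delta)z_*]$ it follows that
\[
\PP(Z_\bY\in J)\le o(1)+\frac{2\,\E\big[e^{\psi(Z)-\psi(z_1)}\mathbf 1_{Z\in J}\big]}{\PP(Z\ge z_1)}.
\]
Since $\beta\ge z_*$, we have $\psi(z)-\psi(z_1)\le z_*(z-z_1)+o(z_*^2)$ on $J$. The last fraction is therefore at most
\[
\int_J\exp\Big(-\frac{(z-z_*)^2}2+\frac{(z_1-z_*)^2}2+o(z_*^2)\Big)\,\mathrm dz\le\exp\Big(-\frac38\delta^2z_*^2+o(z_*^2)\Big)\to0.\qedhere
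\]
\end{proof}

\paragraph{Main Proof of Theorem~\ref{thm:field}.}
Suppose the theorem fails for some $\varepsilon,\kappa$. Then there is a sequence of heads, with $n\to\infty$ and $z_*=o(\sigma)$, for which no $A$ works. We find a subsequence and numbers $A>0$ such that, for arbitrary accompanying sequences of $\uppi$, $I$ and $\bx$,
\begin{equation}\label{eq:goal}
Q=o(1),\qquad \im Q=A\big(a\,\partial_ef(x_1)+o(1)\big),
\end{equation}
where $a$ is either $\E_\uppi\bar f$ or $\E\bar f(\bY)$. These values do not depend on the block or the edge. Both are within $o(1)$ of $I$, the second by \eqref{eq:change} and $z_*^2=o(n)$. Replacing $a$ by the nearest point of $I$ then gives a contradiction.

We may assume that $N$ is finite. Indeed, for fixed $n$ and $\tau$ the kernel is bounded above and away from zero on $\X$, so finite-batch barycenters converge to the population barycenter uniformly in $(\uppi,\bx)$. We can thus replace $N=\infty$ by a finite $N\ge n$ that leaves $z_*=\beta$ unchanged and changes $Q$ by $o(\beta^2/\sigma^2)$. This is $o(A)$ for the values of $A$ below.

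Pass to a subsequence on which $\beta\to\beta_\infty\in[0,\infty]$ and $N$ is either constant or tends to infinity.

\medskip\noindent\emph{Case 1: $\beta_\infty<\infty$.}
Let $B=\beta^2+\psi''(0)$, and define
\[
\ell_2=N\E[\omega(1-\omega)],\qquad \ell_3=N\E[\omega(1-\omega)(1-2\omega)].
\]
Both are bounded in absolute value by $\ell$. From $\omega'=\psi'\omega(1-\omega)$ we get
\[
\ell'=\psi'\ell_2,\qquad \ell''=\psi''\ell_2+(\psi')^2\ell_3,\qquad |\ell'''|\le\big(|\psi'''|+3|\psi'\psi''|+|\psi'|^3\big)\ell .
\]
Hence $|\ell'|\le Ce^{2\beta|z|}$ and $|\ell''|+|\ell'''|\le CBe^{2\beta|z|}$. These bounds hold for all $z$ in the Gaussian case, and for $z\le3\sigma/2$ in the Laplace case.

Let $E$ be the whole sample space in the Gaussian case, and $E=\{R\le\sigma\}$ in the Laplace case. Given $(\bb,\varpi)$, the variable $R$ is independent of $y_1$, so
\[
Q=\E\big[\zeta\,\big(\ell(R+U_1/\sigma)-\ell(R)\big)\big].
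\]
By Lemma~\ref{lem:ell}, $|\ell(z)-\ell(z')|\le|\psi(z)-\psi(z')|\sup\ell\le C\beta\sigma e^{4\beta\sigma}$. In the Laplace case the complement of $E$ therefore contributes at most
\[
C\beta\sigma e^{4\beta\sigma-\sigma^2/48}=o(\beta/\sigma^3)=o(B/\sigma^2).
\]
On $E$ we apply Taylor's formula, Lemma~\ref{lem:moments} and \eqref{eq:hoeffding}. This gives $Q=O(1/\sigma)$ and
\begin{equation}\label{eq:case1}
\im Q=\frac2{\sigma^2}\,\E\big[\ell''(R)\mathbf 1_E\,f(b_{\varpi(1)})\big]\,\partial_ef(x_1)+o(B/\sigma^2).
\end{equation}

We now identify the limit of $\ell''$. Locally uniformly in $z$, we have $\psi(z)\to\beta_\infty z$, $\psi'(z)=(1+o(1))\beta$ and $\psi''(z)=(1+o(1))\psi''(0)$.

If $N$ is constant, then $\ell_2$ and $\ell_3$ converge locally uniformly to the functions obtained from standard normal $Z_j$ and weights $\omega_j\propto e^{\beta_\infty Z_j}$. The integrals of these limits against $\varphi$ are
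\[
P_2=\E\Big[1-\sum_j\omega_j^2\Big],\qquad P_3=\E\Big[1-3\sum_j\omega_j^2+2\sum_j\omega_j^3\Big].
\]
These are the probabilities that two, respectively three, indices drawn independently from the weights are all distinct. They are positive because $N\ge3$.

If $N\to\infty$, then $\Sigma/N\to e^{\beta_\infty^2/2}$ in probability by Chebyshev's inequality. Moreover, $N/\Sigma$ is bounded in $L^2$ by Jensen's inequality and \eqref{eq:hoeffding}. So $\ell_2$ and $\ell_3$ both converge locally uniformly to $e^{\beta_\infty z-\beta_\infty^2/2}$, and the corresponding integrals are $P_2=P_3=1$.

In either situation, the conditional central limit theorem for $R$ and the exponential domination give
\[
\E[\ell''(R)\mathbf 1_E\mid\bb,\varpi]=P_2\psi''(0)+P_3\beta^2+o(B),
\]
uniformly in $(\bb,\varpi)$. By \eqref{eq:case1}, we obtain \eqref{eq:goal} with $A=2(P_2\psi''(0)+P_3\beta^2)/\sigma^2$ and $a=\E_\uppi\bar f$.

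\medskip\noindent\emph{Case 2: $\beta\to\infty$.}
Take $\delta_n=\sqrt{(1+z_*)/\sigma}\to0$. By \eqref{eq:change}, $\E Z_\bY^2=O(1+z_*^2)$, and $\PP(|Z_\bY|>\delta_n\sigma)\le e^{-\sigma/100}$ for large $n$. Since $Q=\E\big[\ell(Z)\,\E[\zeta\mid Z,\bb]\big]$, Lemma~\ref{lem:cond} gives $Q=o(1)$ and
\[
\im Q=\frac2{\sigma^2}\Big(\E\big[(Z_\bY^2-1)\bar f(\bY)\big]\,\partial_ef(x_1)+o(1+z_*^2)\Big).
\]
If $N\to\infty$, then $z_*\to\infty$. Lemma~\ref{lem:rem} gives \eqref{eq:goal} with $A=2z_*^2/\sigma^2$ and $a=\E\bar f(\bY)$.

If $N$ is constant, then $z_*$ is bounded, $\ell\le N$, and $\ell\to N\Phi^{N-1}$ locally uniformly. By the conditional central limit theorem and \eqref{eq:hoeffding}, $\E[\ell(Z)(Z^2-1)\mid\bb]$ converges uniformly to
\[
M_N:=\int N\Phi^{N-1}\varphi''=\frac{N(N-1)(N-2)}2\int\Phi^{N-3}\varphi^3>0,
\]
where we integrated by parts twice. This gives \eqref{eq:goal} with $A=2M_N/\sigma^2$ and $a=\E_\uppi\bar f$. \qed

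\section{Proof of the Lower Bound}\label{app:lower}

\subsection{A Trap for Approximate Gradient Ascent}

For $x\in\X_1$ and $\delta>0$, define the convex cone
\[
\mathcal C_\delta(x):=\big\{d\in\mathbb R^{12}:\ \|d-H\nabla f(x)\|\le\delta H\text{ for some }H\ge0\big\}.
\]
We write $xe^{\mathrm id}$ for the block with coordinates $x_ee^{\mathrm id_e}$.

\begin{lemma}\label{lem:trap}
There are $\delta_0\in(0,1)$ and a compact set $T\subset\X_1$ with nonempty interior such that $f\le2^{-1/2}$ on $T$, and
\[
x\in T,\quad d\in\mathcal C_{\delta_0}(x),\quad \|d\|\le\delta_0\qquad\Longrightarrow\qquad xe^{\mathrm id}\in T.
\]
\end{lemma}

\begin{proof}
Orient the eight faces coherently, and let $W_F(x)$ be the product of $x$ around the face $F$. Each edge is traversed once in each direction, so $\prod_FW_F=1$. Every tuple of phases with product $1$ occurs: adjust the edges dual to a spanning tree of the face adjacency graph, starting from the leaves.

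Let $O$ be the open set on which $W_F=e^{\mathrm i\phi_F}$ with $\phi_F\in(0,\pi/2)$ for all $F$. On $O$ the sum $\sum_F\phi_F$ is a multiple of $2\pi$ in $(0,4\pi)$, so it equals $2\pi$. By continuity the same holds on the closure. The cosine is strictly concave on $[0,\pi/2]$. Hence $f=\frac18\sum_F\cos\phi_F\le2^{-1/2}$ on $\overline O$, with equality exactly when all $\phi_F=\pi/4$. Such points exist and lie in $O$. Choose levels with
\[
\max_{\partial O}f<m_1<m_2<2^{-1/2},\qquad\text{and set}\qquad T:=\{x\in O:f(x)\ge m_1\}.
\]
Then $T$ is a compact subset of $O$ with nonempty interior.

If $e$ separates the faces $F$ and $F'$, then $\partial_ef=\pm\frac18(\sin\phi_F-\sin\phi_{F'})$. So $\nabla f$ vanishes in $O$ only where all $\phi_F=\pi/4$. By compactness, $\|\nabla f\|\ge r_0>0$ on $T\cap\{f\le m_2\}$.

Let $x$ and $d$ be as in the statement. If $\delta_0$ is small, then $xe^{\mathrm id}\in O$, and $f(x)\ge m_2$ implies $f(xe^{\mathrm id})\ge m_1$. Suppose instead that $f(x)\le m_2$. For $\delta_0\le r_0/2$ we have $\langle\nabla f,d\rangle\ge\frac12H\|\nabla f\|^2$ and $\|d\|\le2H\|\nabla f\|$. Therefore
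\[
f(xe^{\mathrm id})-f(x)\ge\tfrac14r_0\|d\|-C\|d\|^2\ge0
\]
when $\delta_0$ is small enough.
\end{proof}

\subsection{Main Proof of Theorem~\ref{thm:lower}}

Let $\theta>0$ be the uniform measure of $T$. We allow any $\Gamma$-invariant $p_1$ with $\E_{p_1}f\ge1-\theta/32$, which includes the original target. Put
\[
\kappa=\theta^2/2048,\qquad I_p=[1-\theta/16,\,1],\qquad I_q=[-1,\,1-\theta/8].
\]
Hoeffding's inequality gives $p(\bar f\notin I_p)\le e^{-\kappa n}$. It also shows that the event $G$, that at least $\theta n/2$ blocks of $\bg_0(\beps)$ lie in $T$, has probability at least $1-e^{-\kappa n}$.

Fix a small $c_0\in(0,1/2)$, depending only on $\delta_0$ as required in Step~3. Let $\nu_0$ be given by Theorem~\ref{thm:field} for this $\kappa$ and
\[
\varepsilon=\min\Big\{\frac{c_0}2,\ \frac{\theta\delta_0}{64\sqrt{12}}\Big\}.
\]
We take $c\le\min\{c_0,\ \theta/32,\ 1/(8\nu_0^2)\}$. Then $N\le e^{cD}$ implies $\nu(h)\ge\nu_0$.

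We prove by induction on $t$ that \emph{$q_t$ is symmetric and, almost surely, every block that started in $T$ is in $T$ at time $t$.} This holds at $t=0$. Assume it at time $t$.

\paragraph{Step 1: Every Head Points Uphill.}
On $G$ we have $\bar f(\bg_t(\beps))\le1-\frac\theta2(1-2^{-1/2})\le1-\theta/8$. Hence $q_t(\bar f\notin I_q)\le e^{-\kappa n}$. Apply Theorem~\ref{thm:field} to $(p,I_p)$ and $(q_t,I_q)$ and subtract. The tangential components of $\bmu_{p,h}(\bx)-\bmu_{q_t,h}(\bx)$ in block $i$ form a vector within distance $2\sqrt{12}\,\varepsilon A$ of $H\nabla f(x_i)$, where
\[
H=A(a_p-a_q)\ge A\theta/16.
\]
By the choice of $\varepsilon$, this vector lies in $\mathcal C_{\delta_0/2}(x_i)$. Since this is a convex cone, it also contains the tangential part of $\Delta_t(\bx)_i$. Moreover, every coordinate of $\Delta_t$ has modulus at most $c_0$. Under the first alternative in (ii), this follows from the first estimate of Theorem~\ref{thm:field}. Under the second it is assumed.

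\paragraph{Step 2: The Regression.}
Let $\bx=\bg_t(\beps)$. In either family, the minimizer in \eqref{eq:iter} replaces $x_i$ by the coordinatewise normalization of $x_i+v_i$. For the full family, $v_i=\Delta_t(\bx)_i$. For the blockwise family, exchangeability gives $v_i=\E[\Delta_t(\bx)_i\mid x_i]$. In both cases $|v_{i,e}|\le c_0$, so the normalization is well defined. By convexity, the tangential part of $v_i$ lies in $\mathcal C_{\delta_0/2}(x_i)$.

Since $p$ and $q_t$ are symmetric and the kernels are radial, the update commutes with $\Gamma^n$ and with permutations of the blocks. Hence $q_{t+1}$ is symmetric.

\paragraph{Step 3: Trapped Blocks Stay Trapped.}
Put $w_e=\overline{x_{i,e}}\,v_{i,e}$. The new block is $x_ie^{\mathrm id}$, where
\[
d_e=\arg(1+w_e)=(1+O(c_0))\im w_e .
\]
Choose $H\ge0$ with $\|\im w-H\nabla f(x_i)\|\le\delta_0H/2$. Then $\|\im w\|\le CH$, so
\[
\|d-H\nabla f(x_i)\|\le(\delta_0/2+Cc_0)H,\qquad \|d\|\le Cc_0,
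\]
with an absolute constant $C$. For $c_0\le\delta_0/(2C)$, Lemma~\ref{lem:trap} shows that $x_i\in T$ implies $x_ie^{\mathrm id}\in T$. This completes the induction.

\paragraph{Step 4: Distance to the Data.}
The compact sets $T$ and $\M_1$ are disjoint. On $G$, for every $t$,
\[
\dist(\bg_t(\beps),\M)\ge\sqrt{\theta n/2}\;\dist(T,\M_1).
\]
Also $\E_p\bar f-\E_{q_t}\bar f\ge3\theta/32-2e^{-\kappa n}\ge\theta/16$, after increasing $\nu_0$ if necessary. Since $\bar f$ is $C/\sqrt n$-Lipschitz on $\X$, we get $W_2(q_t,p)\ge\theta\sqrt n/(16C)$. As $D=24n$, decreasing $c$ gives all the claims. \qed

\section{Proofs of the Positive Results}\label{app:upper}

\begin{lemma}\label{lem:unique}
Almost every $x\in\X_1$ has a unique nearest point $y^*(x)$ in $\M_1$.
\end{lemma}

\begin{proof}
The function $x\mapsto\max_{y\in\M_1}\langle x,y\rangle$ is Lipschitz in the angles, so it is differentiable almost everywhere. At such a point, for every maximizer $y=xe^{\mathrm id}$, its gradient equals $(\sin d_e)_e$.

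Fix one maximizer $y$. Any other has the form $ye^{\mathrm i\alpha}$, with $\alpha_{uv}=\alpha_u-\alpha_v$ and $\alpha_v\in[0,2\pi)$. The identity $\sin(d_e+\alpha_e)=\sin d_e$ forces $\cos(d_e+\alpha_e/2)=0$ whenever $\alpha_e\ne0$. Hence
\[
s\longmapsto\sum_{e:\,\alpha_e\ne0}\cos\big(d_e+(\tfrac12+s)\alpha_e\big)
\]
is odd. It attains its maximum at both $s=\frac12$ and $s=-\frac12$, so it vanishes identically. Every $s$ therefore gives a maximizer, and $\sin(d_e+(\frac12+s)\alpha_e)$ is constant in $s$. This forces $\alpha_e=0$ for all $e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\bx=\bg_0(\beps)$ and $\by^*=(y^*(x_1),\dots,y^*(x_n))$. The law of $\by^*$ is supported on $\M$ and invariant under multiplication by $\M$, so it is $p$. The map $\beps\mapsto\by^*$ belongs to both generator families. With $\tilde\bx=\bx+\Delta_0(\bx)$, optimality of $\bg_1$ therefore gives
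\[
W_2(q_1,p)\le\|\bg_1(\beps)-\by^*\|_{L^2}\le2\|\tilde\bx-\by^*\|_{L^2}.
\]
Let $\bY^+$ and $\bY^-$ be the selected neighbors from the data batch and the model batch. Since $\tilde\bx=\bx+\E[\bY^+-\bY^-\mid\bx]$,
\begin{equation}\label{eq:upper}
\|\tilde\bx-\by^*\|_{L^2}\le\|\bY^+-\by^*\|_{L^2}+\|\bY^--\bx\|_{L^2}.
\end{equation}

Fix $\delta\in(0,1)$. The ball of radius $\delta\sqrt D$ around $\by^*$ has $p$-mass at least $(\delta/2\pi)^D$. The same bound holds for the $q_0$-mass of the ball of that radius around $\bx$. If $N\ge\delta^{-1}(2\pi/\delta)^D$, each batch meets its ball with probability at least $1-\delta$. For small $\tau$, the samples whose distance to $\bx$ exceeds the minimum over their batch by more than $\delta\sqrt D$ have total weight at most $\delta$. As $\X$ has diameter $\sqrt{2D}$, it follows that
\[
\E\|\bY^--\bx\|^2\le C\delta D,\qquad \sum_{i=1}^n\E\big[\|Y_i^+-x_i\|^2-\|y^*(x_i)-x_i\|^2\big]\le C\delta D .
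\]
Each bracket in the sum is nonnegative. For $r\in(0,1)$ and $x\in\X_1$, let
\[
m_r(x):=\min\big\{\|y-x\|^2-\|y^*(x)-x\|^2:\ y\in\M_1,\ \|y-y^*(x)\|\ge r\big\}.
\]
This is positive almost everywhere, by Lemma~\ref{lem:unique} and compactness. Markov's inequality gives
\[
\frac1D\,\E\|\bY^+-\by^*\|^2\le r^2+C\,\PP\big(m_r(x_1)\le\sqrt\delta\big)+C\sqrt\delta .
\]
The right side does not depend on $n$. Choose $r$ and then $\delta$ small, depending only on $\varepsilon$, so that \eqref{eq:upper} is at most $\varepsilon\sqrt D/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
(a) With per-block kernels, each block of the regression target is computed as in the case $n=1$. Apply the preceding bound on \eqref{eq:upper} with $n=1$, for which $N\ge e^{24C_\varepsilon}$ suffices. Sum its square over the blocks and conclude as before.

(b) Let $\by\sim p$ be the training sample and $\hat p_1=\frac1n\sum_i\delta_{y_i}$. At noise level $s$, the loss of a denoiser that applies the same map $d_s$ to each block is
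\[
\sum_i\E\|d_s(y_i+s\epsilon_i)-y_i\|^2 .
\]
It is minimized by the posterior mean under the prior $\hat p_1$. By Tweedie's formula, the resulting score is exactly that of $\hat p_1^{\otimes n}*\mathcal N(0,s^2\mathbf I)$. The exact reverse diffusion thus returns $\hat q=\hat p_1^{\otimes n}$. Finally,
\[
\frac1D\,\E\,W_2^2(\hat q,p)\le\frac1{24}\,\E\,W_2^2(\hat p_1,p_1)\to0,
\]
because $\hat p_1$ is the empirical law of $n$ independent samples from a fixed compactly supported distribution.
\end{proof}

\end{document}
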